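\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Minimax Estimation of the Adler--Taylor Metric Factor from One Long Memory Series of Boundary Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth, isotropic and stationary Gaussian sphere-cross-time fields $Z$ whose largest memory parameter $d\in(1/4,1/2)$ is carried by finitely many multipoles. The covariances of these multipoles follow a power law up to a relative error $\tau^{-\beta}$, and those of the others decay correspondingly faster. Given $\beta$ and bounds on $d$ and on the leading multipoles, we estimate the Adler--Taylor metric factor at the rate $T^{-(1-2d+\beta)/(2\beta+1)}$ from one number per time step, the perimeter of $\{|Z|>u\}$ at a fixed level $u>1$. This rate is minimax over the class, even for an observer of the whole field. Its exponent is larger than that of the sample mean and does not vanish as $d\to1/2$. The estimator rests on a cointegrating relationship between the perimeter and its own lagged products. Under covariance decay that is uniform over the multipoles, we also prove the conjecture of Caponera, Marinucci and Vidotto on the averaged periodogram.

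\begin{itemize}
\item Keywords and Phrases: Sphere-cross-time Random Fields, Boundary Length, Long Memory, Minimax Rates, Wiener Chaos

\item AMS Classification: 60G60; 62C20, 62M10, 62M15, 62M40
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Sphere-cross-time random fields and their metric factor}

Let $\{Z(x,t),\ (x,t)\in\mathbb{S}^2\times\mathbb{Z}\}$ be a Gaussian field with mean zero and variance one, isotropic in space and stationary in time. In a real basis of spherical harmonics,
\[
Z(x,t)=\sum_{\ell\ge0}\sum_{m=-\ell}^{\ell}a_{\ell m}(t)Y_{\ell m}(x),\qquad
\E[a_{\ell m}(0)a_{\ell m}(\tau)]=C_\ell(\tau),
\]
and the processes $a_{\ell m}$ are independent. We write $Z_t=Z(\cdot,t)$, $C_\ell=C_\ell(0)$ and $\rho_\ell(\tau)=C_\ell(\tau)/C_\ell$, and we discard the multipoles with $C_\ell=0$. A multipole has memory parameter $d_\ell\in(0,1/2)$ if $\rho_\ell(\tau)$ decays like $\tau^{2d_\ell-1}$. Let $d$ be the largest of these parameters, let $\mathcal I^*$ be the set of \emph{leading} multipoles at which it is attained, and put
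\[
\alpha:=1-2d .
\]

The metric induced by $Z_t$ in the sense of \cite{AT} is $\sigma_1^2$ times the round one, where
\[
\sigma_1^2=\sum_{\ell}\frac{2\ell+1}{4\pi}\,C_\ell\,\frac{\lambda_\ell}{2},\qquad\lambda_\ell=\ell(\ell+1).
\]
This number determines the expectation of every Lipschitz--Killing curvature of every excursion set. For instance, the length $\mathcal L(u;t)$ of $\{Z_t=u\}$ has mean $2\pi\sigma_1e^{-u^2/2}$. Estimating such spectral moments from level sets is a classical problem; see \cite{Lindgren}, \cite{BDDE}, \cite{ADC}.

Long memory makes the problem hard. The fluctuations of time averages of geometric functionals are described in \cite{MRV21}, \cite{MRV24} and, in a Hilbert space framework, in \cite{DRZ}. They are typically of order $T^{-\alpha/2}$ if the monopole is leading, and of order at least $T^{-\alpha}$ otherwise. Both exponents vanish as $d\to1/2$. Caponera, Marinucci and Vidotto \cite{CMV} showed that excursion areas and boundary lengths are fractionally cointegrated, and proposed to use this to estimate $\sigma_1$ faster. Conditionally on a conjecture about the averaged periodogram, they bound the error of a narrow-band least squares estimator by a power of $m/T$, where $m$ is the bandwidth. Unless the monopole alone is leading, that power is at most $\alpha/2$.

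There is an obstruction to going further by linear cointegration. On the multipole $\ell$, the second chaos of a combination of areas and of lengths $\sum_jw_j\mathcal L(u_j;t)$ has coefficient $c_0+c_1\lambda_\ell\sum_jw_je^{-u_j^2/2}$, with $c_1>0$; see \eqref{eq:rice} below. If it vanishes on two multipoles, then $\sum_jw_je^{-u_j^2/2}=0$, and the mean of the combination no longer involves $\sigma_1$.

Our purpose is to find the best possible rate. We work with $d>1/4$, a finite set $\mathcal I^*$, and a second order condition of known index $\beta$ on the covariances (Condition A below). We show that the minimax rate is $T^{-\kappa}$, where
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\alpha+\beta}{2\beta+1}>\max\Big\{\alpha,\frac{\beta}{2\beta+1}\Big\}.
\end{equation}
The lower bound holds for estimators that use the entire field. The upper bound uses only the scalar series $\mathcal L(u;t)+\mathcal L(-u;t)$, for one level $u>1$. The same construction estimates the mean of any even functional with finite moments, local or not. Section \ref{sec:per} proves the conjecture of \cite{CMV}, when the covariance decay is uniform in $\ell$; our estimator does not depend on it.

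\medskip
\noindent\textbf{Notation}. The letter $c$ denotes positive constants, not necessarily equal, which depend on fixed parameters only. We write $a_T\asymp b_T$ if the ratio is bounded above and below, $\phi$ for the standard normal density, $:\cdots:$ for Wick products, and
\[
r(\tau):=(1\vee|\tau|)^{-\alpha}.
\]
The symbols $O_p$ and $o_p$ are \emph{uniform} over the class under discussion: $U_T=O_p(a_T)$ means that $\limsup_T\sup\mathbb P(|U_T|>xa_T)\to0$ as $x\to\infty$.

\subsection{Errors of the sample mean \emph{vs} lagged products}

A scalar example shows why a sample mean can be improved. Let $\xi_t$ be a standard Gaussian series with correlation $\rho$. Then
\[
(\xi_t^2-1)(\xi_{t+\tau}^2-1)=\ :\xi_t^2\xi_{t+\tau}^2:+\,4\rho(\tau):\xi_t\xi_{t+\tau}:+\,2\rho(\tau)^2 .
\]
Under strong dependence, the time averages of the Wick products hardly depend on $\tau$, as Hosking \cite{Hosking} observed for sample autocovariances. So the coefficient of $\rho(\tau)$ in the sample autocovariance of $\xi_t^2$ is about four times the error of the sample mean of $\xi_t^2$.

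In continuous time this mechanism is known. Tudor and Viens \cite{TV} proved that the normalized quadratic variations of a Rosenblatt process converge to its value at time one; see \cite{CTV} for Hermite processes. \v{C}oupek, K\v{r}\'{\i}\v{z} and Maslowski \cite{CKM} showed that a drift under Rosenblatt noise can be estimated from a bounded time interval. These are the closest precedents of our work. They concern exactly self-similar noises in a single chaos.

A boundary length is instead a non-smooth function of infinitely many hidden series. Every chaos of order up to $1/\alpha$ may need correction, and each involves an unknown polynomial in an unknown number of leading coordinates. Our method is as follows. Lagged products of $k$ observations have an expansion indexed by graphs on $k$ vertices, and we build kernels that isolate a given tree or unicyclic graph. Attaching a path to a graph acts on the corresponding polynomial as a derivation, which is triangular on monomials. The cycles reveal the spectrum of this derivation. The Cayley--Hamilton theorem then gives a combination of the series and of its lagged products from which all the long memory terms have been removed.

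\section{Main Results}

\subsection{The minimax rate for $\sigma_1$}

Fix $0<\alpha_-<\alpha_+<1/2$, $\beta>0$, an integer $L\ge1$ and positive constants $M,M_1,M_2,\dots$. Put $\gamma:=2\beta/(2\beta+1)$.

\begin{itemize}
\item \textbf{Condition A.} (\emph{Second Order Memory Condition}) We have $\alpha\in[\alpha_-,\alpha_+]$ and $\emptyset\ne\mathcal I^*\subset\{0,\dots,L\}$. For $\ell\in\mathcal I^*$, we have $C_\ell\ge1/M$ and, for some $g_\ell\in[1/M,M]$,
\[
|\rho_\ell(\tau)-g_\ell\tau^{-\alpha}|\le M\tau^{-\alpha-\beta},\qquad\tau\ge1 .
\]
For $\ell\notin\mathcal I^*$, we have $|\rho_\ell(\tau)|\le M\tau^{-\alpha-(\beta\vee\gamma)}$ for $\tau\ge1$.

\item \textbf{Condition B.} (\emph{Spatial Smoothness}) $\sigma_1\ge1/M$ and $\sum_\ell\ell^jC_\ell\le M_j$ for all $j\ge1$.
\end{itemize}

Let $\mathcal Z$ be the class of unit-variance fields that satisfy both conditions. The quantities $\alpha$, $\mathcal I^*$, $g_\ell$ and $C_\ell$ are unknown. For small $\beta$, the other multipoles may also have long memory. Until Section \ref{sec:per} we use the window length and the error level
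\[
b:=\lfloor T^{1/(2\beta+1)}\rfloor,\qquad N:=T-b,\qquad\eps:=b^{-\beta},
\]
so that
\begin{equation}\label{eq:scales}
\eps^2\asymp b/N\asymp T^{-\gamma},\qquad b^{-\alpha}\eps\asymp T^{-\kappa}.
\end{equation}

\begin{theorem}\label{thm:upper}
Fix $u>1$. There is an estimator $\widehat\sigma_1$, depending only on $u,\alpha_\pm,\beta,L$ and on the perimeters
\[
\mathcal L(u;t)+\mathcal L(-u;t),\qquad t=1,\dots,T,
\]
such that $\widehat\sigma_1-\sigma_1=O_p(T^{-\kappa})$ uniformly over $\mathcal Z$. The same holds for $0<u\le1$ if the areas of the sets $\{|Z_t|>u\}$ are also observed.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $Z^0$ satisfy Conditions A and B with $M/2,M_j/2$ in place of $M,M_j$. Assume that two of its leading multipoles have spectral densities at least $c|\lambda|^{\alpha-1}$ on $[-\pi,\pi]$. Then there are $c_0>0$ and fields $Z^T\in\mathcal Z$, with the same $\alpha$, such that every estimator $\widetilde\sigma_1$ based on $(Z_1,\dots,Z_T)$ satisfies
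\[
\liminf_{T\to\infty}\ \max_{Z\in\{Z^0,Z^T\}}\mathbb P_Z\big(|\widetilde\sigma_1-\sigma_1(Z)|\ge c_0T^{-\kappa}\big)\ge\frac14 .
\]
\end{theorem}

Such a field $Z^0$ exists for every $\alpha$ and $\beta$ once $M$ and the $M_j$ are large enough. Take only the multipoles $0$ and $1$, with $C_0=C_1=\pi$ and $\rho_0(\tau)=\rho_1(\tau)=g\tau^{-\alpha}$ for $\tau\ge1$. The function $\sum_{\tau\ge1}\tau^{-\alpha}\cos\tau\lambda$ is equivalent to $c|\lambda|^{\alpha-1}$ at the origin and continuous elsewhere, so any small $g>0$ will do. Hence $T^{-\kappa}$ is the minimax rate, both for the perimeters and for the whole field.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use a two-point argument with a perturbation at low frequencies, as is done in \cite{GRS} for the memory parameter. Let $w$ be a smooth even probability density supported in $[-1,1]$, and let $\varphi$ be its characteristic function. Put $a_T=a\,b^{-\alpha-\beta}$, with $a>0$ small. If $\ell_1,\ell_2$ are the two multipoles, define $Z^T$ by
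\[
C^T_{\ell_i}(\tau)=C_{\ell_i}(\tau)+(-1)^i\frac{a_T\,\varphi(\tau/b)}{2\ell_i+1},\qquad i=1,2,
\]
leaving the other multipoles unchanged. The spectral density of $a_T\varphi(\cdot/b)$ is $a_Tb\,w(b\lambda)$, which is at most $ca\eps$ times that of $C_{\ell_i}(\cdot)$. Thus the $C^T_{\ell_i}$ are covariances. The variance of the field is still one, and $a_T|\varphi(\tau/b)|\le ca\tau^{-\alpha-\beta}$. So $Z^T\in\mathcal Z$ for small $a$ and large $T$. Moreover $\sigma_1^2$ changes by $a_T(\lambda_{\ell_2}-\lambda_{\ell_1})/8\pi$, which has exact order $T^{-\kappa}$.

Let $\Sigma$ and $\Delta$ be the $T\times T$ Toeplitz matrices of $C_{\ell_i}(\cdot)$ and $a_T\varphi(\cdot/b)$. Then $\Sigma\ge cI$, and the eigenvalues $x_j$ of $\Sigma^{-1}\Delta$ lie in $[0,ca\eps]$. Put $D=\lceil10T/b\rceil$, and let $v\in\mathbb R^T$ be orthogonal to the polynomials in $t$ of degree less than $D$. By Taylor's formula,
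\[
\Big|\sum_{t\le T}v_te^{i\lambda t}\Big|\le\sqrt T\,|v|\,\frac{(T/b)^D}{D!}\le\sqrt T\,|v|\,e^{-D}\qquad\text{for }|\lambda|\le1/b .
\]
Hence $v'\Delta v\le cTe^{-2D}v'\Sigma v$. By the min-max principle, at most $D$ of the $x_j$ exceed $cTe^{-2D}$. Therefore
\[
\sum_jx_j^2\le cDa^2\eps^2+cT^3e^{-4D}\le ca^2+o(1).
\]
The Kullback--Leibler divergence between the two laws of one coefficient series $a_{\ell_im}$ is at most $\sum_jx_j^2$. Only a fixed number of independent series has been changed. By Pinsker's inequality, for small $a$ the two laws of $(Z_1,\dots,Z_T)$ are eventually within $1/2$ in total variation. Le Cam's two-point bound gives the claim.
\end{proof}

\subsection{Means of general functionals}

Let $\mathfrak h$ be the sequence space indexed by the pairs $(\ell,m)$, and put $\xi_t=(a_{\ell m}(t)/\sqrt{C_\ell})_{\ell,m}$. Let $J_t$ be the isometry $h\mapsto\langle h,\xi_t\rangle$ from $\mathfrak h$ into the Gaussian space of $Z$. Then $J_s^*J_t=R(t-s)$, where $R(\tau)$ is diagonal with entries $\rho_\ell(\tau)$. Under Condition A, $\|R(\tau)\|\le c\,r(\tau)$ in operator norm. A square-integrable functional $V_t=V(Z_t)$ has the chaos expansion
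\[
V_t=\E[V_0]+\sum_{q\ge1}\frac1{q!}I_q(J_t^{\otimes q}f_q^V),\qquad f_q^V\in\mathfrak h^{\odot q};
\]
see \cite{Nualart}. We identify the span of the leading coordinates with $\mathbb R^n$, where
\[
n:=\sum_{\ell\in\mathcal I^*}(2\ell+1)\le\bar n:=(L+1)^2 .
\]

\begin{itemize}
\item \textbf{Condition C.} (\emph{Functionals}) The functionals $X$ and $W$, which may coincide, have moments of every order and satisfy $f_1^X=f_1^W=0$. The restriction of the bilinear form $f_2^X$ to $\mathbb R^n$ is invertible. Each moment, and the norm of this inverse, is bounded by a fixed constant.
\end{itemize}

\begin{theorem}\label{thm:general}
The statistic $\widehat\mu$ defined in \eqref{eq:estimator} depends only on $(X_t,W_t)_{t\le T}$ and on $\alpha_\pm,\beta,L$. Uniformly under Conditions A and C,
\[
\widehat\mu-\E[W_0]=O_p(T^{-\kappa}).
\]
\end{theorem}

The form of $X$ and $W$ need not be known. The proof occupies Sections \ref{sec:est}--\ref{sec:proof}. We first deduce the geometric statements.

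\medskip
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $W_t=\mathcal L(u;t)+\mathcal L(-u;t)$, whose mean is $4\pi\sigma_1e^{-u^2/2}$. It is even in $Z_t$, so $f_1^W=0$.

By Crofton's formula, $\mathcal L(u;t)$ is $\pi$ times the average over great circles of the number $\mathcal N$ of solutions of $Z_t=u$ on the circle. We bound the moments of $\mathcal N$ by the usual interpolation argument (see \cite[Chapter 3]{AW}). If $\mathcal N\ge jm$, one of $m$ equal arcs contains $j$ solutions. At an endpoint of that arc, $|Z_t-u|\le(2\pi/m)^j\sup|Z_t^{(j)}|$, where the derivative is taken along the circle. By Condition B and the Sobolev inequality, this supremum has bounded expectation. Distinguishing whether or not it exceeds $m^{j/2}$, we get $\mathbb P(\mathcal N\ge jm)\le c\,m^{1-j/2}$. Since $j$ is arbitrary, every moment of $W_t$ is bounded over $\mathcal Z$.

For a finite sum $h=\sum\sqrt{C_\ell}\,h_{\ell m}Y_{\ell m}$, the Cameron--Martin formula gives $\E[V(Z_t+h)]=\E[V_0]+\sum_q\langle f^V_q,(h_{\ell m})^{\otimes q}\rangle/q!$. By the Kac--Rice formula, the expected length of $\{Z_t+h=u\}$ is $\int_{\mathbb S^2}\phi(u-h)\,\E\|\nabla h+\sigma_1\zeta\|\,dx$, with $\zeta$ standard normal in the plane. Its quadratic term in $h$ is
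\begin{equation}\label{eq:rice}
\frac{\sigma_1}{2}\sqrt{\frac\pi2}\,\phi(u)\int_{\mathbb S^2}\Big\{(u^2-1)h^2+\frac{\|\nabla h\|^2}{2\sigma_1^2}\Big\}dx ,
\end{equation}
in agreement with \cite{MRV24}. So $f_2^W$ is diagonal with entries
\[
\sigma_1e^{-u^2/2}C_\ell\Big(u^2-1+\frac{\lambda_\ell}{2\sigma_1^2}\Big).
\]
For $u>1$ these are bounded below on $\mathcal I^*$, and Condition C holds with $X=W$. For $0<u\le1$, let $X_t$ be the area of $\{|Z_t|>u\}$. It is even and bounded, and the same computation shows that $f_2^X$ is diagonal with entries $2u\phi(u)C_\ell$. In both cases take $\widehat\sigma_1=e^{u^2/2}\widehat\mu/4\pi$.
\end{proof}

A monopole with longer memory than all other multipoles does not affect the rate if the lengths are integrated over the levels.

\begin{proposition}
Assume Condition B, and assume Condition A only for $\ell\ge1$, with $0\notin\mathcal I^*$ and no restriction on $\rho_0$. Then $\sigma_1$ can be estimated with error $O_p(T^{-\kappa})$ from the series $\int_{\mathbb R}\mathcal L(u;t)\,du$.
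\end{proposition}

\begin{proof}
By the coarea formula the series is $X_t=\int_{\mathbb S^2}\|\nabla Z_t\|dx$. It does not involve $a_{00}$, which we may therefore replace by white noise. It is even, has bounded moments, and has mean $(2\pi)^{3/2}\sigma_1$. As in \eqref{eq:rice}, $f_2^X$ is diagonal with entries $\sqrt{\pi/2}\,\lambda_\ell C_\ell/2\sigma_1$. Apply Theorem \ref{thm:general} with $W=X$.
\end{proof}

\begin{remark}
Theorem \ref{thm:general} also covers non-local functionals. If $V$ has moments of every order, then $W(Z_t)=\{V(Z_t)+V(-Z_t)\}/2$ is even and has the same mean, and one can take for $X_t$ the area of $\{|Z_t|>u\}$. An example is the number of connected components of an excursion set of a field with finitely many multipoles, which is bounded because the set is semialgebraic of bounded degree.
\end{remark}

\subsection{Graph statistics and the estimator}\label{sec:est}

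A \emph{graph} $\Gamma$ on $\{1,\dots,k\}$ is a family of edge multiplicities $e_{ij}\ge0$, $i<j$; there are no loops. Let $e(\Gamma)=\sum e_{ij}$. We call $\Gamma$ \emph{thin} if it is connected and $e(\Gamma)\le k$, in which case all $e_{ij}\le2$. On $\Omega_k=\{0<x_1<\dots<x_k<1\}$ define
\[
m_\Gamma^a(x):=\prod_{i<j}\frac{(x_j-x_i)^{-ae_{ij}}}{e_{ij}!},\qquad\langle\psi,m\rangle:=\int_{\Omega_k}\psi\,m\,dx .
\]
A kernel $\psi\in C_c^\infty(\Omega_k)$ is \emph{balanced} if its integral in each single variable vanishes identically. Put $\mathsf K\psi=\operatorname{div}(x\psi)$. The adjoint of $\mathsf K$ is $-x\cdot\nabla$, which preserves the functions that do not depend on a given variable. Hence $\mathsf K$ preserves balanced kernels, and by homogeneity
\begin{equation}\label{eq:euler}
\langle\mathsf K\psi,m_\Gamma^a\rangle=a\,e(\Gamma)\langle\psi,m_\Gamma^a\rangle .
\end{equation}
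Finally, put $E_k:=k+\lceil\beta/\alpha_-\rceil$ and fix nonnegative, nonzero functions $\omega_k\in C_c^\infty(\Omega_k)$.

\begin{lemma}\label{lem:kernel}
Let $\Gamma$ be a thin graph on $k\ge2$ vertices. For $a\in[\alpha_-,\alpha_+]$ there are balanced kernels $\psi_\Gamma^a$, supported in the support of $\omega_k$ and continuous in $a$ in every $C^j$ norm, such that
\[
\langle\psi_\Gamma^a,m_{\Gamma'}^a\rangle=\mathbf 1_{\{\Gamma'=\Gamma\}}\qquad\text{whenever }e(\Gamma')\le E_k .
\]
\end{lemma}

\begin{proof}
For a nonempty proper subset $A$ of $\{1,\dots,k\}$ let $\partial_A=\sum_{i\in A}\partial_i$. Let $\mathsf B$ be the product of these $2^k-2$ operators; it is formally self-adjoint. If $\Gamma'$ is disconnected, then $m^a_{\Gamma'}$ is invariant under translation of one component, so $\mathsf Bm^a_{\Gamma'}=0$.

If $\Gamma'$ is thin, then $\mathsf Bm^a_{\Gamma'}$ is $m^a_{\Gamma'}$ times a nonzero rational function. To see this, suppose that $U\neq0$ is rational and $\partial_A(Um^a_{\Gamma'})=0$. Writing $e_{ij}=e_{ji}$ for the multiplicities of $\Gamma'$, we get
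\[
\frac{\partial_AU}{U}=\sum_{i\in A,\,j\notin A}\frac{ae_{ij}}{x_i-x_j}.
\]
Restrict this identity to a generic line with direction $\mathbf 1_A$. The left side has integer residues. By connectedness, the right side has a residue $ae_{ij}\in(0,1)$. This is a contradiction, and the claim follows by applying the factors of $\mathsf B$ one at a time.

Now continue these functions analytically along a loop in $\mathbb C^k$ that avoids the diagonals, winds once around $\{x_i=x_j\}$, and does not wind around the others. This multiplies $\mathsf Bm^a_{\Gamma'}$ by $\exp(-2\pi\sqrt{-1}\,ae_{ij})$. As $0\le ae_{ij}<1$, different thin graphs have different systems of multipliers. The functions $\mathsf Bm^a_{\Gamma'}$, for thin $\Gamma'$, are therefore linearly independent. They are analytic, so their Gram matrix in $L^2(\omega_k\,dx)$ is invertible. Inverting it gives $\chi^a$, equal to $\omega_k$ times a combination of them and continuous in $a$, such that $\langle\mathsf B\chi^a,m^a_{\Gamma'}\rangle=\mathbf 1_{\{\Gamma'=\Gamma\}}$ for thin $\Gamma'$. Set
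\[
\psi_\Gamma^a=\prod_{e=k+1}^{E_k}\frac{\mathsf K-ae}{a(e(\Gamma)-e)}\ \mathsf B\chi^a .
\]
By \eqref{eq:euler}, the new factors remove the remaining connected graphs. The kernel is balanced because every $\partial_i$ is a factor of $\mathsf B$.
\end{proof}

For $V\in\{X,W\}$ and a kernel in $k$ variables, define the average of lagged products
\[
S^V(\psi):=\frac1{Nb^k}\sum_{t=1}^N\ \sum_{s\in\{1,\dots,b\}^k}\psi(s/b)\,V_{t+s_1}X_{t+s_2}\cdots X_{t+s_k}.
\]
For $k=1$ we use only the constant kernel, so that $S^V(1)$ is a tapered sample mean.

Let $\bullet$ be the graph with one vertex, and let $\mathsf C_{2i}$ be the cycle of length $2i$, with $\mathsf C_2$ a double edge. For a graph $\Gamma$ on $k$ vertices, let $\mathcal E\Gamma$ be the formal sum over $v\le k$ of the graphs obtained by adding two vertices and the edges $\{v,k+1\}$ and $\{k+1,k+2\}$. This operation preserves thinness.

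Put $q_0=\lfloor1/\alpha_-\rfloor$. For $\mu\in(0,\infty)^n$ write
\begin{equation}\label{eq:p}
p_\mu(z):=\prod_{\mathbf q\in\mathbb N_0^n,\ 1\le|\mathbf q|\le q_0}\Big(1-\frac z{\mathbf q\cdot\mu}\Big)=\sum_{j\ge0}c_{n,j}(\theta)z^j,\qquad\theta_i=\sum_{l=1}^n\mu_l^i .
\end{equation}
The coefficients are symmetric in $\mu$, so they are rational functions of $\theta=(\theta_1,\dots,\theta_n)$, with the nonvanishing denominator $\prod\mathbf q\cdot\mu$. Also $c_{n,0}=1$.

The estimator is computed in four steps. If any of them is undefined, we set $\widehat\mu=0$.

\begin{itemize}
\item[$(i)$] \emph{Memory.} Let $\psi_0=-\partial_1\partial_2\omega_2$ and $\widetilde\alpha=S^X(\mathsf K\psi_0)/(2S^X(\psi_0))$. Take a real root, closest to $\widetilde\alpha$, of the polynomial
\[
\Pi(a):=S^X\Big(\prod_{e=1}^{E_2}(\mathsf K-ae)\psi_0\Big),
\]
and let $\widehat\alpha$ be its projection on $[\alpha_-,\alpha_+]$.

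\item[$(ii)$] \emph{Graphs.} Put $\Theta^V(\bullet)=S^V(1)$, and $\Theta^V(\Gamma)=S^V(\psi_\Gamma^{\widehat\alpha})$ for the other thin graphs. Extend $\Theta^V$ linearly to formal sums.

\item[$(iii)$] \emph{Dimension.} Put $\widehat\theta_i^{(0)}=\Theta^X(\mathsf C_{2i})$ for $i\le\bar n$. Regard these as power sums, and let $\widehat s_1,\dots,\widehat s_{\bar n}$ be the elementary symmetric functions given by Newton's identities. Let $\widehat n$ be the largest $j$ such that $\widehat s_j>\widehat s_1^{\,j}/\log T$.

\item[$(iv)$] \emph{Correction.} For $l=0,\dots,q_0-1$ and $i\le\widehat n$, put
\[
\widehat\theta_i^{(l+1)}=\sum_jc_{\widehat n,j}(\widehat\theta^{(l)})\,\Theta^X(\mathcal E^j\mathsf C_{2i}).
\]
The estimator is
\begin{equation}\label{eq:estimator}
\widehat\mu:=\sum_jc_{\widehat n,j}(\widehat\theta^{(q_0)})\,\Theta^W(\mathcal E^j\bullet).
\end{equation}
\end{itemize}

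All the graphs used have at most $K$ vertices, where $K$ depends only on $L$ and $\alpha_-$.

\subsection{An expansion for lagged products}

Conditions A and C are in force in this section and the next. Put $Q=2K+\lceil2\beta/\alpha_-\rceil$. Let $G$ be the diagonal operator on $\mathfrak h$ with entries $g_\ell$ on $\mathbb R^n$ and zero elsewhere. For $V\in\{X,W\}$ define the polynomial
\[
\Phi^V(y):=\sum_{q=2}^Q\frac{b^{\alpha(1-q/2)}}{q!}\big\langle f_q^V,(G^{1/2}y)^{\otimes q}\big\rangle,\qquad y\in\mathbb R^n .
\]
Its coefficients are bounded. The Hessian $\mathsf H:=\nabla^2\Phi^X(0)$ does not depend on $b$, and the eigenvalues $\mu_1,\dots,\mu_n$ of $\mathsf H^2$ lie in a fixed compact subset of $(0,\infty)$.

Let $\Gamma$ be a graph on $k$ vertices with degrees $e_i$. Place the tensor $\nabla^{e_1}\Phi^V(y)$ at the vertex $1$ and $\nabla^{e_i}\Phi^X(y)$ at the vertex $i\ge2$, and contract along the edges. Call the resulting polynomial $P_\Gamma^V(y)$. Its degree is bounded, and its coefficients are $O(1\wedge b^{\alpha(k-e(\Gamma))})$.

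The sampling errors will be described by one random linear functional on polynomials:
\[
\Lambda(y_{i_1}\cdots y_{i_q}):=\frac1N\sum_{t=1}^N:\eta_t^{i_1}\cdots\eta_t^{i_q}:\,,\qquad
\eta_t^i:=\frac{b^{\alpha/2}}{\sqrt{G_{ii}}}\ \frac1b\sum_{s=1}^b\xi_{t+s}^i ,
\]
with $\Lambda(1)=1$. Since $|\E[\eta^i_0\eta^i_\tau]|\le c(1+|\tau|/b)^{-\alpha}$, the second moment of the left side is at most $cN^{-1}\sum_{|\tau|<N}(1+|\tau|/b)^{-q\alpha}$. For polynomials $P$ with bounded degree and coefficients, \eqref{eq:scales} and $(q_0+1)\alpha_->1$ then give
\begin{align}
\Lambda(P)&=P(0)+O_p(\eps^\alpha),\label{eq:L1}\\
\Lambda(P)&=P(0)+O_p(\eps)\quad\text{if $P$ has no terms of degree $1,\dots,q_0$.}\label{eq:L2}
\end{align}

We need a moment bound for non-smooth functionals. The method of proof is due to Nourdin and Nualart \cite{NN}.

\begin{lemma}\label{lem:moment}
Let $p\ge2$, and let $F\in L^p$ be a centered functional with $f_1^F=0$. For complex weights with $|w_s|\le1$,
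\[
\Big\|\frac1b\sum_{s=1}^bw_sF(Z_s)\Big\|_p\le c\,b^{-\alpha}\|F\|_p .
\]
\end{lemma}

\begin{proof}
We may take real weights. Let $D$, $\delta$ and $\mathsf N$ be the Malliavin derivative, the divergence and the number operator. We use two consequences of Meyer's inequalities and of the multiplier theorem \cite[Sections 1.4--1.5]{Nualart}. First, $F=\delta^2v$, where $v=D^2[\mathsf N(\mathsf N-1)]^{-1}F$ satisfies $\|D^jv\|_p\le c\|F\|_p$ for $j\le2$. Second, $\|\delta^2U\|_p\le c\sum_{j\le2}\|D^jU\|_p$. The average in the statement is $\delta^2U$ with $U=b^{-1}\sum_sw_sJ_s^{\otimes2}v(Z_s)$. Pointwise,
\[
|D^jU|^2\le\frac1{b^2}\sum_{s,s'}\|R(s-s')\|^{j+2}\,|D^jv(Z_s)|\,|D^jv(Z_{s'})| .
\]
Take $L^{p/2}$ norms and use $b^{-2}\sum_{s,s'}r(s-s')^2\le cb^{-2\alpha}$.
\end{proof}

\begin{proposition}\label{prop:exp}
Let $V\in\{X,W\}$ and $2\le k\le K$. Let $\Psi$ be a family of balanced kernels, supported in one compact subset of $\Omega_k$ and bounded in every $C^j$ norm. Then
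\[
\sup_{\psi\in\Psi}\Big|b^{k\alpha}S^V(\psi)-\sum_{e(\Gamma)\le E_k}\langle\psi,m_\Gamma^\alpha\rangle\,\Lambda(P_\Gamma^V)\Big|=O_p(\eps).
\]
Moreover, $b^\alpha(S^V(1)-\E[V_0])=\Lambda(\Phi^V)+O_p(\eps)$.
\end{proposition}

\begin{proof}
\emph{Step 1: reductions.} By Poisson summation, Riemann sums of mesh $1/b$ of smooth compactly supported functions have error $O(b^{-j})$ for every $j$. For balanced kernels, centering $V$ and $X$ therefore changes $b^{k\alpha}S^V(\psi)$ by $O_p(\eps)$, uniformly in $\psi$. So we assume that they are centered.

Let $\mathrm{Err}(\psi)$ be the difference in the statement; it is linear in $\psi$. We shall prove that, for some $j$,
\begin{equation}\label{eq:err}
\|\mathrm{Err}(\psi)\|_2\le c\,\eps\,\|\psi\|_{C^j}
\end{equation}
for all kernels, balanced or not, supported in any given compact subset of $\Omega_k$. This suffices. Indeed, let $\chi\in C_c^\infty(\Omega_k)$ equal one on the supports of the kernels in $\Psi$, and write $\psi=\sum_{l\in\mathbb Z^k}\widehat\psi(l)\chi(x)e^{2\pi il\cdot x}$. The coefficients decay faster than any power, uniformly over $\Psi$, so \eqref{eq:err} gives $\E\sup_\Psi|\mathrm{Err}(\psi)|\le c\eps$.

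From now on $\|\psi\|_{C^j}\le1$, with $j$ large. On the support of $\psi(\cdot/b)$, the lags $s_i$ are at mutual distance at least $cb$. The steps below also apply to $k=1$ and $\psi=1$, which gives the last assertion.

\emph{Step 2: removing the high chaoses.} Split each functional into its chaoses of order at most $Q$ and a remainder. By hypercontractivity, both parts have bounded moments of every order. Consider one of the resulting terms
\[
U_t=b^{k\alpha-k}\sum_s\psi(s/b)\prod_{i=1}^kF_i(Z_{t+s_i})
\]
in which some $F_i$ is a remainder. Expanding $\psi$ in Fourier series and using H\"older's inequality and Lemma \ref{lem:moment}, we get $\|U_t\|_2\le c$.

If $|t-t'|>2b$, the $2k$ times in any summand of $U_tU_{t'}$ are at mutual distance at least $cb$. The Gram operator of the corresponding isometries $J$ is then $I+O(b^{-\alpha})$. Let $\mathsf P$ be the projection on the Gaussian space generated by the $2k-1$ times other than $t+s_i$. It follows that $\|\mathsf PJ_{t+s_i}\|\le cb^{-\alpha}$. Conditional expectation given those times acts on the $q$-th chaos as $\mathsf P^{\otimes q}$. It therefore maps $F_i(Z_{t+s_i})$ to a variable of $L^2$ norm at most $cb^{-\alpha(Q+1)}$. The product of the other factors is bounded in $L^2$, so
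\[
|\E[U_tU_{t'}]|\le c\,b^{\alpha(2k-Q-1)}\le c\,\eps^2 .
\]
Hence $\E(N^{-1}\sum_tU_t)^2\le c(b/N+\eps^2)\le c\eps^2$.

\emph{Step 3: the edges.} We are left with finitely many products of multiple integrals, of orders $p_i\in[2,Q]$. Apply the product formula. Its terms are indexed by the graphs $\Gamma$ with degrees $e_i\le p_i$. Put $q_i=p_i-e_i$, $q=\sum q_i$ and $e=e(\Gamma)$. Since $p_i\ge2$,
\begin{equation}\label{eq:count}
2(k-e)\le\sum_i(q_i\wedge2)\le q .
\end{equation}
The term of $\Gamma$ is $\prod_i(q_i!)^{-1}$ times the average over $t$ of $I_q(a_t[h])$, where
\[
a_t[h]:=b^{\alpha(k-e)}\frac1{b^k}\sum_s\Big(\bigotimes_iJ_{t+s_i}^{\otimes q_i}\Big)h(s).
\]
Here $h(s)\in\mathfrak h^{\otimes q}$ is $\psi(s/b)/\prod e_{ij}!$ times the contraction of the kernels $f_{p_i}$ along $\Gamma$, with the operator $b^\alpha R(s_j-s_i)$ on each edge $\{i,j\}$. As there are no loops, the norm of such a contraction is at most the product of the norms of the kernels and of the operator norms on the edges.

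We always use the bound $\E[I_q(a)^2]\le q!\|a\|^2$, without symmetrizing. For every $\tau\in\mathbb Z$ and $l\ge0$,
\begin{equation}\label{eq:window}
\frac1b\sum_{s=1}^br(\tau+s)^l\le c\,b^{-\alpha(l\wedge2)} .
\end{equation}
Together with \eqref{eq:count}, this gives, for any family $h$ and all $t,t'$,
\begin{equation}\label{eq:near}
|\langle a_t[h],a_{t'}[h]\rangle|\le c\sup_s\|h(s)\|^2 .
\end{equation}
By Condition A, $b^\alpha R(s_j-s_i)=((s_j-s_i)/b)^{-\alpha}G+O(\eps)$ in operator norm. By \eqref{eq:near}, at a cost $O(\eps)$ in $L^2$ we may replace $h(s)$ by $(\psi m_\Gamma^\alpha)(s/b)\,h_0$, where $h_0$ is the contraction with $G$ on every edge.

\emph{Step 4: the other multipoles.} The difference between $h_0$ and its projection on $(\mathbb R^n)^{\otimes q}$ is a finite sum of bounded tensors, each having one specified index orthogonal to $\mathbb R^n$. For such a tensor and $|t-t'|>2b$, Condition A and \eqref{eq:count} give
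\[
|\langle a_t,a_{t'}\rangle|\le c\,b^{q\alpha}|t-t'|^{-q\alpha-\gamma}\le c\,|t-t'|^{-\gamma}.
\]
For $|t-t'|\le2b$ we use \eqref{eq:near}. The time average thus has second moment at most $c(b/N+N^{-\gamma})\le c\eps^2$. So we may project $h_0$ on $(\mathbb R^n)^{\otimes q}$.

\emph{Step 5: moving the remaining factors.} Let $q\ge1$ and fix a coordinate $(i_1,\dots,i_q)$ of $h_0$. For $v\in\{1,\dots,b\}^q$ put
\[
A(v)=\frac1N\sum_{t=1}^N:\xi^{i_1}_{t+v_1}\cdots\xi^{i_q}_{t+v_q}:\,.
\]
This coordinate is multiplied by $b^{\alpha(k-e)}\int A\,d\nu_1$, where $\nu_1$ gives mass $b^{-k}(\psi m_\Gamma^\alpha)(s/b)$ to the vector in which each $s_i$ is repeated $q_i$ times. Let $\nu_2$ be the uniform measure with the same total mass, and let $\nu=\nu_1-\nu_2$. We claim that $b^{\alpha(k-e)}\int A\,d\nu$ is $O(\eps)$ in $L^2$. Its second moment is at most
\begin{equation}\label{eq:move}
\frac{q!\,b^{2\alpha(k-e)}}{N^2}\iint\sum_{\tau\in\mathbb Z}(N-|\tau|)_+\prod_{l=1}^q\rho_{(l)}(\tau+v'_l-v_l)\,\nu(dv)\,\nu(dv'),
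\end{equation}
where $\rho_{(l)}$ is the correlation of $\xi^{i_l}$. For every $\tau$,
\begin{equation}\label{eq:abs}
b^{2\alpha(k-e)}\iint\prod_lr(\tau+v_l'-v_l)\,|\nu|(dv)\,|\nu|(dv')\le c .
\end{equation}
For $|\nu_1|\otimes|\nu_1|$ this is the computation behind \eqref{eq:near}. If one of the measures is $|\nu_2|$, integrate it first: \eqref{eq:window} gives $cb^{-q\alpha}$, and \eqref{eq:count} applies.

Write $\rho_{(l)}=g_{(l)}r+\varrho_{(l)}$, where $|\varrho_{(l)}(\tau)|\le c(1\vee|\tau|)^{-\alpha-\beta}$, and expand the product in \eqref{eq:move}. By \eqref{eq:abs}, any part of a term on which $|\tau|\le5b$ contributes $O(b/N)$. In a term with at least two factors $\varrho$, the range $|\tau|>5b$ contributes $O(b^{-2\beta})$.

In each remaining term, all factors except possibly one, say the first, are multiples of $r$. Substitute $\sigma=\tau+v_1'-v_1$, so that the first factor no longer depends on $(v,v')$. The range $|\sigma|\le4b$ has been dealt with. For $|\sigma|>4b$, compare the summand with its value when $v'-v$ is replaced by zero. Each of the other factors changes by $O(b|\sigma|^{-\alpha-1})$. The weight changes by at most $b$, and vanishes unless $|\sigma|\le2N$. So the summand changes by $O(Nb|\sigma|^{-q\alpha-1})$. The comparison value integrates to zero, because $\nu$ has total mass zero. This range therefore contributes at most
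\[
\frac{c\,b^{q\alpha}}{N^2}\sum_{|\sigma|>4b}Nb|\sigma|^{-q\alpha-1}\le\frac{cb}N .
\]
By \eqref{eq:scales}, the claim follows.

\emph{Step 6: conclusion.} The total mass of $\nu_1$ is a Riemann sum, equal to $\langle\psi,m_\Gamma^\alpha\rangle+O(\eps)$. The uniform average of $A$ is $b^{-q\alpha/2}\Lambda(\prod_l(G^{1/2}y)_{i_l})$. Up to $O(\eps)$ in $L^2$, and also when $q=0$, the term of $\Gamma$ is thus $\langle\psi,m_\Gamma^\alpha\rangle$ times the value of $\Lambda$ on
\[
\frac{b^{\alpha(k-e-q/2)}}{\prod_iq_i!}\big\langle h_0,(G^{1/2}y)^{\otimes q}\big\rangle .
\]
Since $2e+q=\sum p_i$, the sum of these polynomials over $(p_i)$ is exactly $P_\Gamma^V$. If $e>E_k$, its coefficients are $O(b^{\alpha(k-e)})=O(\eps)$, and the graph can be dropped. This proves \eqref{eq:err}.
\end{proof}

\subsection{Cointegration with lagged products: proof of Theorem \ref{thm:general}}\label{sec:proof}

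\begin{proof}
\emph{The memory parameter.} Let $\Gamma_e$ consist of $e$ parallel edges on two vertices, and put $\vartheta_e=\langle\psi_0,m^\alpha_{\Gamma_e}\rangle\Lambda(P^X_{\Gamma_e})$. Integration by parts gives
\[
\langle\psi_0,m^\alpha_{\Gamma_e}\rangle=\frac{\alpha e(\alpha e+1)}{e!}\int\omega_2(x)(x_2-x_1)^{-\alpha e-2}dx ,
\]
so $\vartheta_0=0$. We have $P^X_{\Gamma_1}(0)=0$, $P^X_{\Gamma_2}(0)=\operatorname{tr}\mathsf H^2$, and $P^X_{\Gamma_e}(0)=O(b^{-\alpha})$ for $e\ge3$. By \eqref{eq:L1}, $\vartheta_2$ lies between two positive constants with probability tending to one, and the other $\vartheta_e$ are $o_p(1)$. Proposition \ref{prop:exp} and \eqref{eq:euler} show that $\widetilde\alpha=\alpha+o_p(1)$ and that, coefficient by coefficient,
\[
b^{2\alpha}\Pi(a)=\sum_{e'=1}^{E_2}\vartheta_{e'}\prod_{e=1}^{E_2}(\alpha e'-ae)+O_p(\eps).
\]
At $a=\alpha$ the sum vanishes, and its derivative is $-2\vartheta_2\prod_{e\ne2}\alpha(2-e)+o_p(1)$. With probability tending to one the second derivative is bounded near $\alpha$, so the first is bounded away from zero on a neighbourhood of $\alpha$ of fixed size. This neighbourhood then contains exactly one root of $\Pi$, at distance $O_p(\eps)$ from $\alpha$, and that root is the closest to $\widetilde\alpha$. Thus $\widehat\alpha=\alpha+O_p(\eps)$.

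\emph{The graphs.} It follows from Lemma \ref{lem:kernel} that $\langle\psi_\Gamma^{\widehat\alpha},m^\alpha_{\Gamma'}\rangle=\mathbf 1_{\{\Gamma'=\Gamma\}}+O_p(\eps)$ for $e(\Gamma')\le E_k$. Proposition \ref{prop:exp} is uniform in the kernel, so it applies to the random kernel $\psi_\Gamma^{\widehat\alpha}$.

To simplify the formulas, multiply the data $X_t,W_t$ by $b^\alpha$, keeping the polynomials $\Phi^V$ as defined above. This leaves $\widehat\alpha$ and $\widehat n$ unchanged. It multiplies $\widehat\theta_i^{(l)}$ by $b^{2i\alpha}$ and $\widehat\mu$ by $b^\alpha$, because $\mathcal E^j$ adds $2j$ vertices and $c_{n,j}$ is homogeneous of degree $-j$ in $\mu$. In these units we must prove $\widehat\mu=\E[W_0]+O_p(\eps)$, and we know that
\begin{equation}\label{eq:graphs}
\Theta^V(\Gamma)=\Lambda(P^V_\Gamma)+O_p(\eps),\qquad\Theta^W(\bullet)=\E[W_0]+\Lambda(P^W_\bullet)+O_p(\eps),
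\end{equation}
for all thin $\Gamma$ with $2\le k\le K$ vertices.

\emph{The cointegrating relationship.} On polynomials, define the derivation
\[
\mathcal DP:=(\nabla^2\Phi^X\,\nabla\Phi^X)\cdot\nabla P .
\]
By Leibniz' rule, $P^V_{\mathcal E\Gamma}=\mathcal DP^V_\Gamma$. Since $\nabla\Phi^X(0)=0$, the polynomial $\mathcal DP$ vanishes at the origin. Hence \eqref{eq:L1} and \eqref{eq:graphs} give
\begin{equation}\label{eq:small}
\Theta^V(\mathcal E^j\Gamma)=O_p(\eps^\alpha),\qquad j\ge1 .
\end{equation}
In coordinates that diagonalize $\mathsf H$, the polynomial $\mathcal Dy^{\mathbf q}$ is $(\mathbf q\cdot\mu)y^{\mathbf q}$ plus terms of higher degree. Consider the polynomials that vanish at the origin, modulo the monomials of degree larger than $q_0$. On this space $\mathcal D$ is triangular, and its characteristic polynomial is a nonzero multiple of $p_\mu$. By the Cayley--Hamilton theorem, $p_\mu(\mathcal D)P$ has constant term $P(0)$ and no terms of degree $1,\dots,q_0$, for every polynomial $P$. Now $P^X_{\mathsf C_{2i}}(0)=\operatorname{tr}\mathsf H^{2i}=\theta_i$ and $P^W_\bullet(0)=0$. So \eqref{eq:L2} and \eqref{eq:graphs} yield
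\begin{align}
\sum_jc_{n,j}(\theta)\,\Theta^X(\mathcal E^j\mathsf C_{2i})&=\theta_i+O_p(\eps),\label{eq:or1}\\
\sum_jc_{n,j}(\theta)\,\Theta^W(\mathcal E^j\bullet)&=\E[W_0]+O_p(\eps).\label{eq:or2}
\end{align}

\emph{The coefficients.} By \eqref{eq:L1} and \eqref{eq:graphs}, $\widehat\theta_i^{(0)}=\theta_i+O_p(\eps^\alpha)$ for $i\le\bar n$. Hence $\widehat s_j$ is within $O_p(\eps^\alpha)$ of the $j$-th elementary symmetric function of $\mu$. The latter is bounded away from zero for $j\le n$ and vanishes for $j>n$. So $\widehat n=n$ with probability tending to one.

The functions $c_{n,j}$ are Lipschitz near the compact set in which $\theta$ ranges, and $c_{n,0}=1$. Comparing step $(iv)$ with \eqref{eq:or1} and using \eqref{eq:small}, we get
\[
|\widehat\theta^{(l+1)}-\theta|\le O_p(\eps^\alpha)\,|\widehat\theta^{(l)}-\theta|+O_p(\eps).
\]
Since $(q_0+1)\alpha>1$, this gives $\widehat\theta^{(q_0)}=\theta+O_p(\eps)$. Finally, \eqref{eq:or2} and \eqref{eq:small} give $\widehat\mu=\E[W_0]+O_p(\eps)$. In the original units the error is $O_p(b^{-\alpha}\eps)=O_p(T^{-\kappa})$.
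\end{proof}

\subsection{The averaged periodogram}\label{sec:per}

Conditions A, B and C are not needed here. For a stationary series $V_t$, let $F_V(\lambda)$ be its spectral mass on $[0,\lambda]$. The averaged periodogram of \cite{Robinson}, with bandwidth $m$, is
\[
\widehat F_V=\frac1{T^2}\sum_{s,t=1}^TD_m(s-t)V_sV_t,\qquad D_m(\tau)=\sum_{j=1}^m\cos\frac{2\pi j\tau}T .
\]
For $V_t=\int_{\mathbb S^2}H_q(Z(x,t))dx$, with $H_q$ the Hermite polynomial, the next statement is the conjecture in \cite[Section 2.2]{CMV}, with the covariance decay understood to be uniform in $\ell$. For related results on functions of a scalar Gaussian series, see \cite{DGH}.

\begin{proposition}
Let $q\ge1$ and $0<q\alpha<1$, and assume $\sup_\ell|\rho_\ell(\tau)|\le c\,r(\tau)$. Let $V_t=V(Z_t)$ be square-integrable, with no chaos of order less than $q$, and suppose that $\tau^{q\alpha}\E[V_0V_\tau]\to L_q>0$. If $1/m+m/T\to0$, then $\widehat F_V/F_V(2\pi m/T)\to1$ in probability.
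\end{proposition}

\begin{proof}
Put $B=T/m$ and $\Gamma_V(\tau)=\E[V_0V_\tau]$. Then
\begin{align*}
\E[\widehat F_V]&=\frac1B\sum_{|\tau|<T}\Big(1-\frac{|\tau|}T\Big)\frac{D_m(\tau)}m\,\Gamma_V(\tau),\\
F_V\Big(\frac{2\pi}B\Big)&=\frac1B\sum_{\tau\in\mathbb Z}\frac{\sin(2\pi\tau/B)}{2\pi\tau/B}\,\Gamma_V(\tau).
\end{align*}
We have $|D_m(\tau)|\le\min\{m,T/(2\operatorname{dist}(\tau,T\mathbb Z))\}$. In both sums the weight of $\Gamma_V(\tau)$ is therefore at most $1\wedge B/|\tau|$ in modulus, and it tends to $\sin(2\pi x)/2\pi x$ when $\tau/B\to x$. By dominated convergence, both expressions, multiplied by $B^{q\alpha}$, tend to
\[
L_q\int_{\mathbb R}\frac{\sin2\pi x}{2\pi x}\,|x|^{-q\alpha}dx>0 .
\]
The sum of the chaoses of order larger than $q$ has covariance $O(r^{q+1})$. By the same argument, its averaged periodogram has mean $o(B^{-q\alpha})$. As $\widehat F_V^{1/2}$ is a seminorm in the data, we may assume that $V$ lies in the $q$-th chaos.

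In the product formula for $V_sV_t$, the term with $q$ contractions gives the mean. The term with $e=q-j<q$ contractions contributes to $\widehat F_V$ a variable whose second moment is at most
\[
\frac c{T^4}\sum_{s,s',t,t'}(|D_m|r^e)(s-t)\,(|D_m|r^e)(s'-t')\,r(s-s')^j\,r(t-t')^j .
\]
Splitting the range of $\tau$ into blocks of length about $B$, we find that
\[
\frac1T\sum_{|\tau|<T}|D_m(\tau)|\,r(x+\tau)^i\le cB^{-i\alpha}\log m,\qquad0\le i\le q,\quad x\in\mathbb Z .
\]
Use $r(s'-t')^er(t-t')^j\le r(s'-t')^q+r(t-t')^q$, and sum over $t'$, then over $t$, then over $s$ and $s'$. The result is at most
\[
cB^{-(q+e)\alpha}T^{-j\alpha}\log^2m=cB^{-2q\alpha}m^{-j\alpha}\log^2m=o(B^{-2q\alpha}).
\]
Chebyshev's inequality completes the proof.
\end{proof}

\section{An example}

The simulations in \cite{CMV} use the multipoles $0,\dots,10$, each driven by fractional Gaussian noise with a common memory parameter $d$. In this model
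\[
\rho_\ell(\tau)=d(2d+1)\tau^{-\alpha}+O(\tau^{-\alpha-2}),
\]
and the spectral densities are at least $c|\lambda|^{\alpha-1}$. For $d>1/4$ and large enough constants $M,M_j$, Theorems \ref{thm:upper} and \ref{thm:lower} both apply with $\beta=2$. Table \ref{tab} compares the theoretical exponents of $1/T$ in the errors. The value $d=0.3$ is the one simulated in \cite{CMV}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{lcccc}
\hline
 & exponent & $d=0.3$ & $d=0.4$ & $d=0.45$\\ \hline
Sample mean of $\mathcal L(u;t)$, $u\ne0$ & $1/2-d$ & 0.20 & 0.10 & 0.05\\
Narrow-band bound of \cite{CMV} & $\le1/2-d$ & 0.20 & 0.10 & 0.05\\
Sample mean of the perimeter & $1-2d$ & 0.40 & 0.20 & 0.10\\
Theorem \ref{thm:upper} & $(3-2d)/5$ & 0.48 & 0.44 & 0.42\\ \hline
\end{tabular}
\end{center}
\caption{Rate exponents for the estimation of $\sigma_1$.}
\label{tab}
\end{table}

These are statements about rates. The lower bound concerns the semiparametric class around this model, not the parametric model itself. The number of graphs in \eqref{eq:estimator} grows very quickly with $L$ and $1/\alpha_-$, and we make no claim about finite samples. We have not treated unknown $\beta$, infinitely many leading multipoles, or local optimality at fields with a single leading multipole.

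\end{document}
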